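\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\Ah}{\mathcal{A}_h}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}

\begin{document}

\title{A short proof of the error bounds for rank-based transfer learning with high-dimensional survival data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sepsis cohorts defined by a single pathogen are often too small to be analyzed alone. Qiao, Jiang and Lin proposed a rank-based transfer learning estimator for such data, and their main theorem bounds its $\ell_1/\ell_2$-estimation error. We give a short, self-contained proof of these bounds. One deterministic inequality handles both the transfer step and the debiasing step, and one uniform deviation bound replaces the usual gradient and restricted strong convexity estimates. No Hoeffding decomposition, chaining or peeling is needed. The constants do not depend on the smoothing parameter, which may be as small as the recommended $n^{-1/2}$. The original regularity conditions are in a supplement that we could not consult, so we work under explicit population-level conditions stated here.
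\end{abstract}

\noindent\textbf{Keywords:} High-dimensional survival data; Smoothed partial rank estimator; Transfer learning; U-processes.

\section{Introduction}

Sepsis has many causes, and a study restricted to one of them may have few patients. In the MIMIC-IV analysis of \citet{qiao2025}, the cohort infected with methicillin-susceptible Staphylococcus aureus has 229 patients and 102 covariates. Nine related cohorts contain another 1471 patients. Pooling the cohorts reduces variance, but it introduces bias when their regression coefficients differ.

Transfer learning addresses this by fitting a model to the larger sample and then correcting it on the target sample. \citet{bastani2021} and \citet{li2022} developed the approach for linear regression. \citet{tian2023} treated generalized linear models, \citet{qiao2024} smoothed quantile regression, and \citet{fu2026} ordinal responses. The usual analysis bounds the gradient of the empirical loss, establishes restricted strong convexity, and confines the error to a cone-like set, separately for each step. \citet{qiao2025} carried the method over to transformation models, using the partial rank criterion of \citet{khan2007} as smoothed by \citet{song2007}. This criterion is a non-concave U-statistic whose derivatives grow as the smoothing parameter $\sigma_n$ shrinks. Rank criteria are classically studied through the Hoeffding decomposition and maximal inequalities for degenerate U-processes \citep{sherman1993,fan2020}. In high dimensions, \citet{han2017} analyzed local maximizers of a penalized version, with the smoothing chosen to balance bias and variance.

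In this study, we prove the bounds in Theorem~1 of \citet{qiao2025} by comparing values of the criterion, without expanding it. Three observations keep the proof short. First, both steps are instances of one Lasso inequality that needs no concavity and no case distinction. Second, the difference between two independent copies of the criterion is exactly linear in the signs used to symmetrize it, so no degenerate term appears. Third, smoothed ranks are Lipschitz in the risk scores, uniformly in $\sigma_n$, unless the scores are crowded together, and crowding can be removed by a small shift.

Several ingredients are borrowed. The Lasso inequality is a form of the basic inequality in \citet{buhlmann2011}, and our deviation bound has the shape of the stochastic Lipschitz condition of \citet{chi2010}. The closest precedent for its proof is \citet{maurer2019}, who combine symmetrization with Gaussian comparison for U-statistics with Lipschitz kernels. Their bound would lose a factor $1/\sigma_n$ here. Keeping a penalty inside the supremum follows the offset complexities of \citet{liang2015}. The shift is linear probing \citep{knuth1998}, and we control it by Maurey's sampling argument \citep{pisier1981}.

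Section~\ref{sec:method} describes the estimator and states the conditions and the theorem. Section~\ref{sec:conclusion} concludes. Complete proofs are in the Supplementary Materials at the end of this article.

\section{Methodology}\label{sec:method}

\subsection{Transformation Model}

Cohort $0$ is the target and cohorts $1,\ldots,K$ are the sources. In cohort $k$, the survival time and the covariates $X^{(k)}\in\mR^p$, $p\ge2$, satisfy
\[
g(T^{(k)})=\beta^{(k)\top}X^{(k)}+\varepsilon^{(k)},\qquad \|\beta^{(k)}\|_2=1,
\]
where $g$ is an unknown increasing function and $\varepsilon^{(k)}$ is independent of $X^{(k)}$. We observe $n_k\ge2$ independent copies of $(Y^{(k)},\Delta^{(k)},X^{(k)})$, where $Y^{(k)}$ is the right-censored time and $\Delta^{(k)}$ is the event indicator. Different cohorts are independent. With $S_n(x)=1/(1+e^{-x/\sigma_n})$, the smoothed partial rank criterion of cohort $k$ is
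\[
\wh\calL_k(w)=\frac1{n_k(n_k-1)}\sum_{i\ne l}\Delta_l^{(k)}I(Y_i^{(k)}>Y_l^{(k)})\,
S_n\big(w^\top X_i^{(k)}-w^\top X_l^{(k)}\big)\in[0,1].
\]

\subsection{Transfer Learning Method}

The target coefficient $\beta^{(0)}$ has $s$ nonzero entries. Let $\Ah=\{k\ge1:\|\beta^{(k)}-\beta^{(0)}\|_2\le h\}$ be the known set of informative sources, and put
\[
\calK=\Ah\cup\{0\},\qquad n=n_0+n_{\Ah}=\sum_{k\in\calK}n_k,\qquad
\alpha_k=\frac{n_k}{n},\qquad \wh\calL=\sum_{k\in\calK}\alpha_k\wh\calL_k .
\]
The Oracle-Trans estimator $\wh\beta$ of \citet{qiao2025} is given by a transfer step and a debiasing step:
\[
\wh w\in\mathop{\rm arg\,max}_{w\in\Theta}\big\{\wh\calL(w)-\lambda_w\|w\|_1\big\},\qquad
\wh\beta\in\mathop{\rm arg\,max}_{w\in\Theta}\big\{\wh\calL_0(w)-\lambda_\delta\|w-\wh w\|_1\big\}.
\]
Here $\Theta$ is the unit sphere, or any closed subset of it containing $\beta^{(0)}$. \citet{qiao2025} display both problems over $\mR^p$ and impose the unit norm separately for identifiability. We impose it in the optimization, since the model does not identify the scale of $w$.

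\subsection{Theoretical Properties}

Write $\calL_k=\mE\wh\calL_k$, $\calL=\mE\wh\calL$, $r=\sqrt{\log p/n}$ and $r_0=\sqrt{\log p/n_0}$. We use the following conditions, with constants $M\ge1$ and $\kappa>0$.

\begin{itemize}
\item[(A1)] For $k\in\calK$ and $j\le p$, $\mE\exp\{(X_j^{(k)})^2/M^2\}\le2$. For every $v$ within $\ell_2$ distance $1/M$ of $\Theta$, the variable $v^\top X^{(k)}$ has a density bounded by $M$.
\item[(A2)] $n\le p^M$, and $(\log p)/(Mn_k)\le\sigma_n\le1$ for $k\in\calK$.
\item[(A3)] There is $w^{\Ah}\in\Theta$ such that, for all $w\in\Theta$,
\begin{align*}
\calL(w)-\calL(w^{\Ah})&\le-\kappa\|w-w^{\Ah}\|_2^2+Mr\big(\|w-w^{\Ah}\|_1+r\big),\\
\calL_0(w)-\calL_0(\beta^{(0)})&\le-\kappa\|w-\beta^{(0)}\|_2^2+Mr_0\big(\|w-\beta^{(0)}\|_1+r\big).
\end{align*}
\item[(A4)] $\|w^{\Ah}-\beta^{(0)}\|_1\le Mh$.
\end{itemize}

\begin{theorem}[$\ell_1/\ell_2$-estimation error of Oracle-Trans]\label{th1}
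Assume (A1)--(A4). Let $\lambda_w=C_wr$ and $\lambda_\delta=C_\delta r_0$, where $C_w$ and $C_\delta$ exceed a constant depending only on $M$. With probability at least $1-2p^{-1}$,
\begin{align}
\|\wh\beta-\beta^{(0)}\|_2&\lesssim h^{1/2}\Big(\frac{\log p}{n_0}\Big)^{1/4}
+s^{1/2}\Big(\frac{\log p}{n_0}\Big)^{1/4}\Big(\frac{\log p}{n_0+n_{\Ah}}\Big)^{1/4},\label{eq:l2}\\
\|\wh\beta-\beta^{(0)}\|_1&\lesssim s\Big(\frac{\log p}{n_0+n_{\Ah}}\Big)^{1/2}+h.\label{eq:l1}
\end{align}
The implicit constants depend only on $M$, $\kappa$, $C_w$ and $C_\delta$.
\end{theorem}

The tuning parameters, the probability and the rates are those of \citet[Theorem~1]{qiao2025}. Their $\ell_1$ bound has a further term $(srh)^{1/2}$, which is at most $(sr+h)/2$. Their restrictions $n_0>Cs^2\log p$ and $h\le sr_0$ are not needed. Their remaining hypotheses, (C1)--(C3), are stated only in a supplement that was not available to us. We therefore do not claim that (C1)--(C3) imply (A1)--(A4), and we cannot compare the two proofs line by line. We comment on our conditions instead.

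Condition (A1) covers bounded and Gaussian designs. It allows discrete covariates when a continuous covariate, with bounded conditional density given the others, has its coefficient bounded away from zero on $\Theta$. Condition (A2) admits $\sigma_n=n^{-1/2}$ whenever $n_k\gtrsim\sqrt n\log p$ for $k\in\calK$. If $n\le p^M$ fails, one can append zero covariates and read $p$ as $p\vee n$ throughout.

Condition (A3) is quadratic identification of the \emph{population} criteria. Its last terms leave room for a smoothing bias of order $r^2$ in the criterion or $r$ in its gradient. For an example, take $X^{(k)}\sim\mathcal N(0,\mathrm I_p)$, $\varepsilon^{(k)}\sim\mathcal N(0,1)$ and no censoring. On the sphere, $\calL_k(w)=\psi(w^\top\beta^{(k)})$ with $\psi'(x)=2\mE\phi_x(0,\sigma_n\zeta)$. Here $\zeta$ is standard logistic, and $\phi_x$ is the centered bivariate normal density with variances $4$ and $2$ and covariance $2x$. Thus $\psi'$ is bounded below uniformly in $|x|\le1$ and $\sigma_n\le1$. Since $1-w^\top\beta^{(k)}=\|w-\beta^{(k)}\|_2^2/2$, each $\calL_k$ decreases quadratically away from $\beta^{(k)}$ on the whole sphere, with an absolute constant.

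Condition (A4) follows from the customary heterogeneity assumption \citep{li2022,tian2023}. Suppose that continuously differentiable population scores satisfy $\Psi_k(\beta^{(k)})=0$ and $\sum_k\alpha_k\Psi_k(w^{\Ah})=0$. Let $H_k$ be the average Jacobian of $\Psi_k$ between $\beta^{(k)}$ and $w^{\Ah}$, and suppose that $H=\sum_k\alpha_kH_k$ is invertible. Then
\[
w^{\Ah}-\beta^{(0)}=\sum_k\alpha_kH^{-1}H_k(\beta^{(k)}-\beta^{(0)}).
\]
So (A4) holds if $\|\beta^{(k)}-\beta^{(0)}\|_1\le h$ and each $H^{-1}H_k$ has $\ell_1$ operator norm at most $M$.

Some such condition is unavoidable, because $\ell_2$ similarity alone cannot give \eqref{eq:l2}. In the Gaussian example, let $s$ be large, $p\ge s^2$ and $n_0>s^2\log p$. Take one source with $n_1=sn_0$ and $\beta^{(1)}=e_1$, the first coordinate vector. Let $\beta^{(0)}=(1-\tau^2)^{1/2}e_1+\tau v$, where $v\perp e_1$ is an $(s-1)$-sparse unit vector and $\tau=cs^{1/2}r_0$ with $c$ small. Then $h=2\tau$ is admissible, and the right side of \eqref{eq:l2} has order $s^{1/4}r_0$. The source carries no information about $v$. By Fano's inequality, as in \citet{raskutti2011}, every estimator has error $\gtrsim s^{1/2}r_0$ with probability at least $1/2$ for some $v$.

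All the probability in the proof of Theorem~\ref{th1} is contained in the next bound.

\begin{proposition}[Uniform deviation bound]\label{prop}
Assume (A1) and (A2), and fix $w^*\in\Theta$. There is a constant $C_0$, depending only on $M$, such that with probability at least $1-p^{-1}$,
\[
(\wh\calL-\calL)(w)-(\wh\calL-\calL)(w^*)\le C_0r\|w-w^*\|_1+p^{-M}\qquad\text{for all }w\in\Theta .
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The error bounds for rank-based transfer learning follow from one deviation bound and two applications of an elementary inequality. Under (A1)--(A4), the constants depend neither on $\sigma_n$ nor on the number of sources, and no curvature of the empirical criterion is assumed. The result concerns the global maximizers that define the estimator. We have not studied the output of stagewise algorithms, or the source detection and confidence interval results of \citet{qiao2025}.

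\section*{Supplementary Materials}

\subsection*{S1. Proof of Theorem \ref{th1}}

\begin{lemma}\label{lem:lasso}
Let $w^*\in\Theta$, $a\in\mR^p$ and $\lambda>0$. Suppose that $Q:\Theta\to\mR$ satisfies
\begin{equation}\label{eq:key}
Q(w)-Q(w^*)\le-\kappa\|w-w^*\|_2^2+\frac\lambda2\big(\|w-w^*\|_1+r\big)\qquad\text{for all }w\in\Theta .
\end{equation}
If $w^*+u$ maximizes $Q(w)-\lambda\|w-a\|_1$ over $\Theta$, then for every $J\subset\{1,\ldots,p\}$,
\[
\frac\kappa\lambda\|u\|_2^2+\|u\|_1\le\frac{4\lambda|J|}\kappa+4\|(w^*-a)_{J^c}\|_1+r .
\]
\end{lemma}

\begin{proof}
Put $b=w^*-a$. By optimality and the triangle inequality in each coordinate,
\[
Q(w^*+u)-Q(w^*)\ge\lambda\big(\|b+u\|_1-\|b\|_1\big)\ge\lambda\big(\|u\|_1-2\|u_J\|_1-2\|b_{J^c}\|_1\big).
\]
Combine this with \eqref{eq:key} and $2\lambda\|u_J\|_1\le\kappa\|u\|_2^2/2+2\lambda^2|J|/\kappa$, and multiply by $2/\lambda$.
\end{proof}

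\begin{proof}[Proof of Theorem \ref{th1}]
Apply Proposition~\ref{prop} to the pooled sample at $w^{\Ah}$, and to the target sample alone at $\beta^{(0)}$. Note that $p^{-M}\le1/n\le2r^2\le2rr_0$, and take $C_w,C_\delta\ge2(M+C_0+2)$. By (A3), with probability at least $1-2p^{-1}$, inequality \eqref{eq:key} holds for both
\[
(Q,w^*,\lambda)=(\wh\calL,w^{\Ah},\lambda_w)\qquad\text{and}\qquad(Q,w^*,\lambda)=(\wh\calL_0,\beta^{(0)},\lambda_\delta).
\]
For the transfer step, use Lemma~\ref{lem:lasso} with $a=0$ and $J$ the support of $\beta^{(0)}$. By (A4),
\[
\|\wh w-\beta^{(0)}\|_1\le\|\wh w-w^{\Ah}\|_1+Mh\le4\lambda_ws/\kappa+5Mh+r\lesssim sr+h .
\]
For the debiasing step, use it with $a=\wh w$ and $J=\varnothing$. The lemma is deterministic, so $a$ may depend on the data. This gives
\[
\frac\kappa{\lambda_\delta}\|\wh\beta-\beta^{(0)}\|_2^2+\|\wh\beta-\beta^{(0)}\|_1\le4\|\wh w-\beta^{(0)}\|_1+r\lesssim sr+h,
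\]
which contains both \eqref{eq:l2} and \eqref{eq:l1}.
\end{proof}

\subsection*{S2. Proof of Proposition \ref{prop}}

In this section, constants depend only on $M$, and we write $S=S_n$ and $\sigma=\sigma_n$. Besides the Chernoff bound, we use two standard facts.
\begin{itemize}
\item \emph{Sudakov--Fernique inequality} \citep[Theorem~2.2.3]{adler2007}. If finite Gaussian families satisfy $\mE V_w=\mE W_w$ and $\mE(V_w-V_{w'})^2\le\mE(W_w-W_{w'})^2$ for all $w,w'$, then $\mE\max_wV_w\le\mE\max_wW_w$.
\item \emph{Gaussian concentration} \citep[Theorem~5.6]{boucheron2013}. A $B$-Lipschitz function $G$ of a standard Gaussian vector satisfies $\mP(G>\mE G+y)\le e^{-y^2/(2B^2)}$ for $y>0$.
\end{itemize}

For each $k\in\calK$, take $2n_k$ independent observations $(Y_\mu,\Delta_\mu,X_\mu)$ from cohort $k$, indexed by $\mu\in\calI_k$. Let $\calI$ be the disjoint union of the $\calI_k$, and let $t(w)=(w^\top X_\mu)_{\mu\in\calI}$ be the vector of risk scores. Given weights $|a_{\mu\nu}|\le1$, define the weighted smoothed ranks of $t\in\mR^{\calI}$ by
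\[
\rho_\mu(t)=\frac1{n_k}\sum_{\nu\in\calI_k}a_{\mu\nu}S(t_\mu-t_\nu),\qquad\mu\in\calI_k .
\]
Call $t$ \emph{$\Lambda$-spread} if $\sum_{\nu\in\calI_k}S'(x-t_\nu)\le\Lambda n_k$ for all $x\in\mR$ and $k\in\calK$.

\begin{lemma}\label{lem:lip}
If $t$ is $\Lambda$-spread, then $\|\rho(t')-\rho(t)\|_1\le8\Lambda\|t'-t\|_1$ for every $t'$. If $t'$ is also $\Lambda$-spread, then $\|\rho(t')-\rho(t)\|_2\le3\Lambda\|t'-t\|_2$.
\end{lemma}

\begin{proof}
It suffices to treat one cohort $k$. Put $d_\mu=|t'_\mu-t_\mu|$, and recall that $S$ is increasing with $S(-x)=1-S(x)$. Integrating the definition of a spread vector gives
\begin{equation}\label{eq:spread}
\sum_\nu|S(y-t_\nu)-S(x-t_\nu)|\le\Lambda n_k|y-x| .
\end{equation}
If $d_\nu\le d_\mu$, then $S(t'_\mu-t'_\nu)$ and $S(t_\mu-t_\nu)$ both lie between the values $S(t_\mu\pm2d_\mu-t_\nu)$. By \eqref{eq:spread}, their absolute differences sum over such $\nu$ to at most $4\Lambda n_kd_\mu$. The absolute difference is symmetric in $\mu$ and $\nu$, so the first claim follows.

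For the second, let $B_{\mu\nu}=|S(t'_\mu-t'_\nu)-S(t'_\mu-t_\nu)|$. By \eqref{eq:spread},
\[
|\rho_\mu(t')-\rho_\mu(t)|\le\Lambda d_\mu+\frac1{n_k}\sum_\nu B_{\mu\nu},\qquad
\sum_{\nu':\,d_{\nu'}\le d_\nu}B_{\mu\nu'}\le2\Lambda n_kd_\nu ,
\]
and \eqref{eq:spread} for $t'$ gives $\sum_\mu B_{\mu\nu}\le\Lambda n_kd_\nu$. Therefore
\[
\sum_\mu\Big(\sum_\nu B_{\mu\nu}\Big)^2\le2\sum_{\mu,\nu}B_{\mu\nu}\sum_{\nu':\,d_{\nu'}\le d_\nu}B_{\mu\nu'}\le4\Lambda^2n_k^2\|d\|_2^2 ,
\]
and the triangle inequality finishes the proof.
\end{proof}

Every vector is $(2\sigma)^{-1}$-spread. The shift in the next lemma serves only to make $\Lambda$ independent of $\sigma$.

\begin{lemma}\label{lem:shift}
Assume (A1) and (A2), and fix $w^*\in\Theta$. There are a constant $\Lambda$ and an event $\calE$ of probability at least $1-p^{-M-4}$ on which the following hold. First, $\max_j\sum_{\mu\in\calI}X_{\mu j}^2\lesssim n$. Second, for every $w\in\Theta$ there is $d(w)\in\mR^{\calI}$ such that $t(w)+d(w)$ is $\Lambda$-spread and
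\[
\|d(w)\|_{4/3}\lesssim n^{3/4}r\|w-w^*\|_1,\qquad\|d(w)\|_2\lesssim n^{1/2}\|w-w^*\|_1 .
\]
\end{lemma}

\begin{proof}
Let $D\ge12M$ be a constant, to be fixed in Step 2.

\emph{Step 1. Shift the scores.} Give each cohort its own copy of the real line, cut into cells $[i\sigma,(i+1)\sigma)$, and view each score as a point on the line of its cohort. A cell on line $k$ has weight $n_k\sigma\ge(\log p)/M$, and it is \emph{full} once it holds $\lceil Dn_k\sigma\rceil\le2Dn_k\sigma$ points. Write $\omega(U)$ for the total weight of a union $U$ of cells.

Insert the points $t_\mu(w)$ one at a time, moving each to the right in steps of $\sigma$ until it is in a cell that is not yet full. Let $d_\mu(w)$ be the distance moved. Since $S'(x)\le\sigma^{-1}e^{-|x|/\sigma}$, the suprema of $S'(x-\cdot)$ over the cells of one line sum to at most $5/\sigma$. Hence $t(w)+d(w)$ is $\Lambda$-spread with $\Lambda=10D$.

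Suppose that the $i$-th largest entry $\ell$ of $d(w)$ is positive, so that $\ell\in\{\sigma,2\sigma,\ldots,2n\sigma\}$. In the final configuration, let $U$ be the union, over all lines, of the maximal runs of full cells that have length at least $\ell$. Let $J$ be the set of points that started in $U$, and let $N=|J|$. Every point moved by $\ell$ or more belongs to $J$. Every point that ends in a maximal run started in it, since no point passes the non-full cell on its left. Thus
\begin{equation}\label{eq:N}
N\ge i,\qquad N\ge D\,\omega(U)\ge\log p .
\end{equation}
Line $k$ carries only $2n_k$ points, so each run has length at most $2/D$. In particular $\ell\le1/M$. Extending each run by $\ell$ at both ends gives a union of cells $U'$ with $\omega(U')\le3N/D$.

\emph{Step 2. Define the event.} In this step, $N$, $J$, $\ell$ and $U'$ range over deterministic possibilities. Put $b_N=C_1(n/N)^{1/6}$ with $C_1\ge2$, so that $b_N\ge1$ for $N\le2n$. Let $\calE_1$ be the event that $\sum_{\mu\in J}X_{\mu j}^2\le Nb_N^2$ for all $j$ and all $J\subset\calI$ of size $N\ge(\log p)/M$. By (A1) and Markov's inequality,
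\[
\mP(\calE_1^c)\le p\sum_{(\log p)/M\le N\le2n}(2en/N)^N\,2^Ne^{-Nb_N^2/M^2}\le p^{-M-5}
\]
for large $C_1$. The choice $J=\calI$ is allowed by (A2), and it gives the first assertion. It also gives $|t_\mu(w)|\le C_1\sqrt{2np}$ for $w\in\Theta$. Each run contains such a point, so on $\calE_1$ the set built in Step 1 uses only cells within $C_1\sqrt{2np}+2$ of the origin. By (A2), all lines together have at most $p^{C_2}-1$ such cells, where $C_2$ does not depend on $D$.

For integers $N\in[\log p,2n]$ and for $\ell\in\{\sigma,\ldots,2n\sigma\}$, put
\[
m=\lfloor N/\log p\rfloor,\qquad R=\ell\sqrt m/(2b_N).
\]
Consider the pairs $(v,U')$ of the following kind. The vector $v$ lies within $\ell_2$ distance $1/M$ of $\Theta$ and has the form
\begin{equation}\label{eq:net}
v=w^*+\frac Rm(z_1+\cdots+z_m),\qquad z_1,\ldots,z_m\in\{0,\pm e_1,\ldots,\pm e_p\}.
\end{equation}
The set $U'$ is a union of the cells just counted, with $\omega(U')\le3N/D$. Such a union has at most $m$ cells, so there are at most $(2p+1)^mp^{C_2m}\le e^{(3+C_2)N}$ pairs.

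For a fixed pair, the number of $\mu$ with $t_\mu(v)\in U'$ is a sum of independent indicators. By (A1), its mean is at most $2M\omega(U')\le6MN/D$. By the Chernoff bound, it reaches $N/2$ with probability at most $(12eM/D)^{N/2}$. Let $\calE_2$ be the event that this happens for no $N$, $\ell$, $v$ and $U'$. For large $D$,
\[
\mP(\calE_2^c)\le2n\sum_{N\ge\log p}e^{(3+C_2)N}(12eM/D)^{N/2}\le p^{-M-5}.
\]
Set $\calE=\calE_1\cap\calE_2$.

\emph{Step 3. Bound the shift.} Work on $\calE$, take $w,i,\ell,J,N,U'$ as in Step 1, and put $u=w-w^*$. We claim that $\|u\|_1>R$. If not, draw $z_1,\ldots,z_m$ independently, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|/R$ and to $0$ with the remaining probability. The vector $v$ in \eqref{eq:net} then has mean $w$, and $\operatorname{Var}(x^\top v)\le(R/m)\sum_j|u_j|x_j^2$ for every $x$. By $\calE_1$, some realization satisfies
\[
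\frac1N\sum_{\mu\in J}\{t_\mu(v)-t_\mu(w)\}^2+\|v-w\|_2^2\le\frac{R^2(b_N^2+1)}m\le\frac{\ell^2}2 .
\]
Then $\|v-w\|_2\le1/M$, and at least $N/2$ indices $\mu\in J$ have $|t_\mu(v)-t_\mu(w)|\le\ell$. For these indices $t_\mu(v)\in U'$, which contradicts $\calE_2$.

The claim and \eqref{eq:N} show that the $i$-th largest entry of $d(w)$ satisfies
\[
\ell\le\frac{2b_N\|u\|_1}{\sqrt m}\lesssim r\|u\|_1\Big(\frac n{i\vee\log p}\Big)^{2/3}.
\]
Summing over $i\le2n$ gives $\|d(w)\|_{4/3}\lesssim n^{3/4}r\|u\|_1$ and $\|d(w)\|_2^2\lesssim n^{1/3}(\log p)^{2/3}\|u\|_1^2$. Finally, $\log p\le Mn$ by (A2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let
\[
Z=\sup_{w\in\Theta}\big\{(\wh\calL-\calL)(w)-(\wh\calL-\calL)(w^*)-C_0r\|w-w^*\|_1\big\}\ge0 .
\]
By Markov's inequality, it suffices to show that $\mE Z\le p^{-M-1}$. By continuity and monotone convergence, we may take all suprema over a fixed finite subset of $\Theta$ containing $w^*$.

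\emph{Step 1. Symmetrize.} Split each $\calI_k$ into $n_k$ pairs. Independently for each pair, give its two members opposite random signs $\eta_\mu=\pm1$. The observations with sign $+1$ and those with sign $-1$ form two independent copies of the data. Let $\Phi(w)\in[-1,1]$ be the pooled criterion of the first copy minus that of the second. By Jensen's inequality, $\mE Z\le\mE Z'$, where
\[
Z'=\sup_w\big\{\Phi(w)-\Phi(w^*)-C_0r\|w-w^*\|_1\big\}\le2 .
\]
Put $A_{\mu\nu}=\Delta_\nu I(Y_\mu>Y_\nu)$. Since $I(\eta_\mu=\eta_\nu=1)-I(\eta_\mu=\eta_\nu=-1)=(\eta_\mu+\eta_\nu)/2$ and $S(-x)=1-S(x)$,
\[
\Phi(w)=\frac1n\sum_{k\in\calK}\sum_{\mu,\nu\in\calI_k}\frac{\eta_\mu+\eta_\nu}{2(n_k-1)}A_{\mu\nu}S\big(t_\mu(w)-t_\nu(w)\big)
=\frac1n\big\langle\eta,\rho(t(w))\big\rangle+\Phi_0 .
\]
Here $\Phi_0$ does not depend on $w$, and the weights in $\rho$ are $a_{\mu\nu}=n_k(A_{\mu\nu}-A_{\nu\mu})/\{2(n_k-1)\}$, which lie in $[-1,1]$.

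\emph{Step 2. Compare with a linear process.} Condition on the observations, and suppose that $\calE$ holds. Put $\wt t(w)=t(w)+d(w)$, and note that $d(w^*)=0$. By Lemmas~\ref{lem:lip} and~\ref{lem:shift} and H\"older's inequality,
\[
n^{-1}\|\rho(t(w))-\rho(\wt t(w))\|_1\le8\Lambda n^{-1}(2n)^{1/4}\|d(w)\|_{4/3}\lesssim r\|w-w^*\|_1 .
\]
For large $C_0$, we may therefore bound $Z'$ by replacing $t$ with $\wt t$ and $C_0$ with $C_0/2$.

Next, multiply the two signs of each pair by an independent copy of $\sqrt{\pi/2}\,|\mathcal N(0,1)|$, which has mean one. By Jensen's inequality, this can only increase the expected supremum. The resulting vector $\gamma$ is centered Gaussian, with $\operatorname{Var}\langle\gamma,x\rangle\le\pi\|x\|_2^2$. By Lemma~\ref{lem:lip},
\[
\operatorname{Var}\big\langle\gamma,\rho(\wt t(w))-\rho(\wt t(w'))\big\rangle\le(6\Lambda)^2\|\wt t(w)-\wt t(w')\|_2^2 .
\]
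Let $\xi$ be a standard Gaussian vector in $\mR^{\calI}$. The Sudakov--Fernique inequality and $\|w-w^*\|_1\le2\sqrt p$ give
\begin{align}
\mE_\eta Z'&\le\mE_\xi\sup_w\Big\{\frac{6\Lambda}n\big\langle\xi,\wt t(w)-\wt t(w^*)\big\rangle-\frac{C_0r}2\|w-w^*\|_1\Big\}\notag\\
&\le\frac{12\Lambda\sqrt p}n\,\mE_\xi\Big(G-\frac{C_0nr}{12\Lambda}\Big)_+,\qquad
G=\sup_{w\ne w^*}\frac{\langle\xi,t(w-w^*)+d(w)\rangle}{\|w-w^*\|_1}.\label{eq:G}
\end{align}

\emph{Step 3. Bound the linear process.} By Lemma~\ref{lem:shift}, $G$ is an $O(\sqrt n)$-Lipschitz function of $\xi$, and
\[
\mE_\xi G\lesssim\mE_\xi\max_j\Big|\sum_{\mu\in\calI}\xi_\mu X_{\mu j}\Big|+n^{3/4}r\,\mE\|\xi\|_4\lesssim\sqrt{n\log p}=nr .
\]
Gaussian concentration gives $\mP_\xi(G>C_3nr+y)\le e^{-y^2/(C_3n)}$ for a constant $C_3$ and all $y>0$. Integrating this tail shows that \eqref{eq:G} is at most $p^{-M-2}$ once $C_0$ is large. Hence
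\[
\mE Z\le p^{-M-2}+2\mP(\calE^c)\le p^{-M-1}.\qedhere
\]
\end{proof}

\end{document}
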